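\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}

\title{Convergence of Path-wise Tilting for Entropic Optimal Transport\\ via Difference Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-wise tilting, introduced by Debouchage, Wang, Ren and Buet-Golfouse, carries an Entropic Optimal Transport (EOT) plan to new marginals without access to the cost. Their main theorem gives an $O(\delta)$ error for the scheme with step $\delta$, in total variation, in $W_1$, and for the flow-matching field. We give a short proof from one elementary linear inequality, applied twice to difference quotients of the log-density. It needs no Birkhoff contraction, implicit function theorem, operator inversion or error recursion. It also bounds the log-density error uniformly, and the field error independently of the noise level. We work under the hypotheses of the authors' revised version. The first version derives these from $C^2$ velocity fields by a step that loses a derivative, and we show by an example that its rate fails unless that derivative is restored.
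\end{abstract}

\section{Introduction}

Entropic optimal transport produces a coupling from two marginals and a cost. In applications one often observes an optimal coupling $\pi'$ but not the cost, and wants the optimal coupling for other marginals. Debouchage, Wang, Ren and Buet-Golfouse \cite{v1} join the old and new marginals by a path $(\mu_t,\nu_t)$ and follow the EOT plans $\pi_t$ by small exponential reweightings. Their main result \cite[Theorems 6.2 and 6.3]{v1} is that this scheme converges at first order.

The difficulty is that $\pi_t$ is defined implicitly, so time regularity has to be passed from the marginals to the plan. The proof in \cite{v1} does this first for the potentials, then for two conditional expectation operators, and then for the solution of a linear system built from those operators. Together with the error analysis, this takes twelve intermediate results, not counting those about the marginals.

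We use one lemma and one proposition instead. A difference quotient of $\log\pi_t$ already solves an exact linear equation, whose coefficient is the logarithmic mean of two plans. A single a priori estimate for such equations shows that the quotients are bounded, and then that they converge at a linear rate. This is the local error of the scheme, and the local errors add up.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.3em,itemsep=0pt,topsep=2pt]
\item \textbf{Short proof.} Appendices \ref{app:rates} and \ref{app:error} prove the convergence theorems, including the existence of the tilting rates.
\item \textbf{Stronger conclusions.} We control $\log(\tilde\pi_t/\pi_t)$ in the supremum norm, where $\tilde\pi_t$ is the output of the scheme. The bound on the regression field holds on all of $\mathbb R^d$, with a constant of order $1/(s(1-s))$ at interpolation time $s$.
\item \textbf{A necessary correction.} We assume only regularity that the proof in \cite{v1} uses and that the revision \cite{v2} takes as its hypothesis. This regularity does not follow from the bounds displayed in Assumptions B.1--B.4 of \cite{v1}. Under those bounds alone the scheme converges, but it can do so arbitrarily slowly (Proposition \ref{prop:literal}).
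\end{itemize}

\section{Related Work}

\paragraph{Path-wise tilting and the projective metric.}
The closest works are \cite{v1} and its revision \cite{v2}. The revision treats Polish spaces and costs with bounded cross-difference. It obtains well-posedness of the tilting flow and first-order convergence (Theorems 7 and 8 there) from stability of the plan in Hilbert's projective metric. Both versions rest on Birkhoff's contraction theorem \cite{birkhoff}, as does the stability theory of \cite{ddd}. Our comparison with \cite{v2} is based on its Sections 1--2.4, which lay out this route; we have not seen its detailed proofs.

\paragraph{Differentiating the Schr\"odinger system.}
Carlier and Laborde \cite{cl} proved by inverse function theorems that the potentials depend smoothly on the marginals in $L^\infty$. Carlier, Chizat and Laborde \cite{ccl} treat displacements of the marginals with the Fredholm alternative and the implicit function theorem. Our Proposition \ref{prop:step} is a regularity result of this known kind. What we add is a direct proof, in which the linearized system never has to be shown solvable.

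\paragraph{Borrowed ingredients.}
Lemma \ref{lem:key} is Doeblin's classical minorization argument, which also appears in \cite[Lemma F.5]{v1}. We state it for a general weight so that it handles the nonlinear problem too. The invariance of cross-ratios under tilting is classical and is used in \cite[Section 2.2]{v2}. Feeding an a priori rate into a linearization is familiar from limit theorems for EOT \cite{glnw}. The logarithmic-mean identity and the final telescoping sum are standard.

\section{Preliminaries}

\subsection{Entropic Plans}

Let $\X,\Y$ be Polish spaces with reference \emph{probability} measures $dx,dy$. We identify measures with their densities, read inequalities almost everywhere, and write $\|\cdot\|$ for the $L^\infty$ norm. We set $\|P-Q\|_\TV=\sup_A|P(A)-Q(A)|$. A function is \emph{separable} if it has the form $(a\oplus b)(x,y)=a(x)+b(y)$ with $a,b$ real and measurable. If it is bounded, so are $a$ and $b$, as one sees by fixing one variable.

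We use one classical fact, and only to define the plans \cite[Theorem 4.2]{nutz}. If $\log k$ is bounded and measurable and $\mu,\nu$ are probability measures, then exactly one coupling of $\mu$ and $\nu$ has the form $e^{\varphi\oplus\psi}k\cdot(\mu\otimes\nu)$. It is the EOT plan for the cost $-\varepsilon\log k$ at regularization $\varepsilon$.

\subsection{Flow-Matching Fields}

In the \emph{Euclidean setting}, $\X=\Y\subset\mathbb R^d$ is compact with diameter $D$, and $W_1$ refers to the maximum of the two coordinate distances on $\X^2$. (The Euclidean distance costs a factor $\sqrt2$.) Fix $\sigma>0$ and $s\in(0,1)$. Let $p(z\mid x,y)$ be the Gaussian density with mean $(1-s)x+sy$ and covariance $\sigma^2s(1-s)I$. The conditional velocity of \cite{v1} is
\begin{equation}\label{eq:V}
V_s(z\mid x,y)=y-x+\frac{1-2s}{2s(1-s)}\bigl(z-(1-s)x-sy\bigr)=\frac{z-x}{2s}+\frac{y-z}{2(1-s)},
\end{equation}
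and the regression field of a coupling $\pi$ is
\[
\beta_s[\pi](z)=\frac{\int V_s(z\mid x,y)\,p(z\mid x,y)\,d\pi}{\int p(z\mid x,y)\,d\pi}.
\]

\section{Method: Differencing the Tilt}

\subsection{Problem Setup and Discrete Scheme}

Let $\pi'$ be the reference plan, with marginals $\mu_0,\nu_0$. Let $(\mu_t,\nu_t)_{t\in[0,1]}$ be a path of positive probability densities. The latent cost differs from $-\varepsilon\log\pi'$ by a separable function. As in \cite[(4.5)]{v1}, the plan $\pi_t$ is therefore the coupling of $\mu_t$ and $\nu_t$ of the form
\begin{equation}\label{eq:tilt}
\pi_t=e^{\varphi_t\oplus\psi_t}\,\pi'.
\end{equation}
The \emph{tilting rate} is $F_t=\partial_t\log\pi_t$; we prove below that it exists. The scheme with step $\delta=1/N$ is
\begin{equation}\label{eq:scheme}
\tilde\pi_0=\pi_0=\pi',\qquad
\tilde\pi_t\propto e^{(t-k\delta)F_{k\delta}}\,\tilde\pi_{k\delta}\quad\text{for }k\delta<t\le(k+1)\delta.
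\end{equation}
At grid times this is the scheme of \cite[Theorem 6.2]{v1}. Between them we take a partial step.

\subsection{A Linear Equation for Difference Quotients}

Fix $t$, and for $r\ne t$ put
\[
h_r=\frac{\log\pi_r-\log\pi_t}{r-t},\qquad q_r=\int_0^1\pi_r^{\lambda}\,\pi_t^{1-\lambda}\,d\lambda .
\]
The quotient $h_r$ is separable by \eqref{eq:tilt}, and the logarithmic mean $q_r$ lies between $\pi_t$ and $\pi_r$. Integrating the $\lambda$-derivative of $\pi_r^\lambda\pi_t^{1-\lambda}$ gives
\begin{equation}\label{eq:secant}
q_r\,h_r=\frac{\pi_r-\pi_t}{r-t}.
\end{equation}
We do not know the right-hand side, but we do know its two marginals. The following lemma, proved in Appendix \ref{app:rates}, says that this is enough.

\begin{lemma}[Marginals Control Separable Functions]\label{lem:key}
Let $q$ be measurable with $B^{-1}\le q\le B$, and let $h$ be bounded and separable. If the marginals $\int qh\,dy$ and $\int qh\,dx$ are bounded in absolute value by $M$, then $\|h\|\le4B^3M$.
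\end{lemma}

\section{Convergence Guarantees}

\begin{assumption}[Bounded Reference \& Regular Marginals]\label{ass}
There is $K<\infty$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $\|\log\pi'\|\le K$;
\item $t\mapsto\log\mu_t$ and $t\mapsto\log\nu_t$ are differentiable from $[0,1]$ to $L^\infty$, and their derivatives are bounded by $K$ and $K$-Lipschitz in $t$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Convergence of the Couplings]\label{thm:main}
Under Assumption \ref{ass} there is $C_0$, depending only on $K$, such that for all $\delta$ and all $t\in[0,1]$,
\[
\|\log(\tilde\pi_t/\pi_t)\|\le2C_0\delta,\qquad\|\pi_t-\tilde\pi_t\|_\TV\le2C_0\delta .
\]
In the Euclidean setting, $W_1(\pi_t,\tilde\pi_t)\le2C_0D\delta$.
\end{theorem}

\begin{theorem}[Convergence of the Regression Fields]\label{thm:field}
Under Assumption \ref{ass}, in the Euclidean setting, for all $\sigma>0$, $s\in(0,1)$ and $t\in[0,1]$,
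\[
\sup_{z\in\mathbb R^d}\bigl|\beta_s[\pi_t](z)-\beta_s[\tilde\pi_t](z)\bigr|\le\frac{C_0D}{s(1-s)}\,\delta .
\]
\end{theorem}

To compare hypotheses, write (V) for the setting and Assumptions B.1--B.4 of \cite{v1}:
\begin{itemize}[leftmargin=1.3em,itemsep=0pt,topsep=2pt]
\item $\X=\Y\subset\mathbb R^d$ is compact and convex, with normalized Lebesgue measure;
\item $\log\pi'$ is bounded and Lipschitz, and $\log\mu_0,\log\nu_0\in C^2(\X)$;
\item $\mu_t,\nu_t$ are the images of $\mu_0,\nu_0$ under the flows of fields $u_t,v_t$, which map $\X$ onto itself;
\item $u_t,v_t$ are bounded in $C^2(\X)$, and Lipschitz in $t$ with values in $C^1(\X)$.
\end{itemize}

\begin{proposition}[Scope of the Assumption]\label{prop:scope}
Assumption \ref{ass} holds in each of the following cases.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item (V) holds and the scores $\nabla\log\mu_t,\nabla\log\nu_t$ are Lipschitz in space, uniformly in $t$.
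\item (V) holds and $\nabla\dv u_t,\nabla\dv v_t$ are Lipschitz in space, uniformly in $t$. This includes fields bounded in $C^3$.
\item Assumptions 1 and 2 of \cite{v2} hold.
\end{enumerate}
\end{proposition}

Case (a) is the setting in which the proof of \cite{v1} operates. Lemma C.1 there asserts that (V) makes the scores Lipschitz, and Lemmas C.2 and F.7 rely on it. However, $\log\mu_t$ contains a time integral of $\dv u$, which under (V) is only $C^1$. No other proof can close this gap.

\begin{proposition}[No Rate from $C^2$ Velocities Alone]\label{prop:literal}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item Under (V), the errors in Theorems \ref{thm:main} and \ref{thm:field} tend to $0$ with $\delta$, uniformly in $t$.
\item Let $\sigma>0$, and let $\omega$ be a positive function with $\omega(\delta)\to0$ as $\delta\to0$. There are data satisfying (V) for which none of
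\[
\|\pi_1-\tilde\pi_1\|_\TV,\qquad W_1(\pi_1,\tilde\pi_1),\qquad\|\beta_{1/2}[\pi_1]-\beta_{1/2}[\tilde\pi_1]\|_{L^\infty(\X)}
\]
is $O(\omega(\delta))$.
\end{enumerate}
\end{proposition}

The two propositions are proved in Appendix \ref{app:flows}. The proofs of the theorems do not use them.

\section{Conclusion}

First-order convergence of path-wise tilting follows from the identity \eqref{eq:secant} and one linear estimate. The argument uses no spatial regularity of the reference plan or of the potentials.

\paragraph{Discussion: Limitations.}
As in the theorems of \cite{v1}, the scheme uses exact rates. Errors from learning and sampling are studied in \cite{v2} and are not treated here. Our constant $C_0$ is exponential in $K$. We have not optimized it, and the projective metric may give a better one.

\appendix

\section{Existence and Regularity of the Tilting Rates}\label{app:rates}

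We first prove the linear estimate.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $h=a\oplus b$ with $\int b\,dy=0$. Let $q(y\mid x)=q(x,y)/\int q(x,y')\,dy'$, and define $q(x\mid y)$ likewise. The marginals of $q$ are at least $B^{-1}$, so dividing by them gives
\[
\Bigl|a(x)+\int b(y)\,q(y\mid x)\,dy\Bigr|\le BM,\qquad
\Bigl|b(y)+\int a(x)\,q(x\mid y)\,dx\Bigr|\le BM.
\]
Since $\int b\,dy=0$, we may replace $q(y\mid x)$ by $q(y\mid x)-B^{-2}$, which is nonnegative and has mass $1-B^{-2}$. Hence
\[
\|a\|\le BM+(1-B^{-2})\|b\|,\qquad\|b\|\le BM+\|a\|.
\]
Substituting each inequality into the other gives $\|a\|,\|b\|\le2B^3M$.
\end{proof}

Two applications of the lemma give both the rate $F_t$ and the local error of the scheme.

\begin{proposition}[One-Step Expansion]\label{prop:step}
Under Assumption \ref{ass}, the derivative $F_t=\partial_t\log\pi_t$ exists in $L^\infty$ for every $t\in[0,1]$. There is $C_0=C_0(K)$ such that
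\begin{equation}\label{eq:step}
\|\log\pi_r-\log\pi_t-(r-t)F_t\|\le C_0(r-t)^2\qquad\text{for all }r,t\in[0,1].
\end{equation}
\end{proposition}

\begin{proof}
All $O(\cdot)$ terms are in $L^\infty$, with constants depending only on $K$. By the assumption, $\|\log\mu_t\|,\|\log\nu_t\|\le2K$, and the derivatives $\dot\mu_t=\mu_t\,\partial_t\log\mu_t$ and $\dot\nu_t=\nu_t\,\partial_t\log\nu_t$ are bounded and Lipschitz in $t$. So by \eqref{eq:secant} the marginals of $q_rh_r$ are
\begin{equation}\label{eq:marg}
\frac{\mu_r-\mu_t}{r-t}=\dot\mu_t+O(|r-t|),\qquad\frac{\nu_r-\nu_t}{r-t}=\dot\nu_t+O(|r-t|).
\end{equation}

\noindent\textbf{The plans are bounded above and below.}
The potentials in \eqref{eq:tilt} cancel from cross-ratios, so
\[
e^{-4K}\le\frac{\pi_t(x,y)\,\pi_t(x',y')}{\pi_t(x,y')\,\pi_t(x',y)}\le e^{4K}.
\]
Clear the denominator and integrate over $(x',y')$. This shows that $\pi_t(x,y)$ is within a factor $e^{4K}$ of $\mu_t(x)\nu_t(y)$. Thus every $\pi_t$, and hence every $q_r$, lies between $B^{-1}$ and $B=e^{8K}$. In particular each $h_r$ belongs to $L^\infty$.

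\smallskip
\noindent\textbf{The quotients are uniformly bounded.}
By \eqref{eq:marg}, Lemma \ref{lem:key} with weight $q_r$ gives $h_r=O(1)$.

\smallskip
\noindent\textbf{The quotients converge.}
It follows that $q_r=\pi_t\int_0^1e^{\lambda(r-t)h_r}\,d\lambda=\pi_t+O(|r-t|)$. So the marginals of $\pi_th_r$ are also $\dot\mu_t+O(|r-t|)$ and $\dot\nu_t+O(|r-t|)$. The leading terms cancel in the marginals of $\pi_t(h_r-h_{r'})$, and Lemma \ref{lem:key} with weight $\pi_t$ gives
\[
\|h_r-h_{r'}\|\le C_0\bigl(|r-t|+|r'-t|\bigr).
\]
Hence $h_{r'}$ has a limit $F_t$ in $L^\infty$ as $r'\to t$, and $\|h_r-F_t\|\le C_0|r-t|$. This is \eqref{eq:step}.
\end{proof}

\begin{remark}[Agreement with the Original Rates]
Under the normalization $\int\psi_t\,dy=0$ we have $\varphi_t=\int\log(\pi_t/\pi')\,dy$. So both potentials are differentiable and $F_t=\dot\varphi_t\oplus\dot\psi_t$, which is the definition in \cite{v1}. Exchanging $r$ and $t$ in \eqref{eq:step} and adding gives $\|F_r-F_t\|\le2C_0|r-t|$. In particular $\pi_t$ obeys the exact update $\pi_{t+\delta}=\exp\bigl(\int_t^{t+\delta}F_r\,dr\bigr)\pi_t$ used there.
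\end{remark}

\section{Global Error of the Scheme}\label{app:error}

Both theorems use the following observation about probability measures $P$ and $Q$:
\begin{equation}\label{eq:tv}
Q\propto e^{E}P\quad\Longrightarrow\quad
\|\log(dQ/dP)\|\le2\|E\|\quad\text{and}\quad\|P-Q\|_\TV\le2\|E\|.
\end{equation}
Indeed, the normalizing constant lies between $e^{-\|E\|}$ and $e^{\|E\|}$, which gives the first bound. Then $P(A)-Q(A)\le1-e^{-2\|E\|}\le2\|E\|$ for every event $A$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $t_k=\min(k\delta,t)$. Multiplying the weights in \eqref{eq:scheme} gives
\[
\tilde\pi_t\propto e^{E}\pi_t,\qquad
E=\sum_{k=0}^{N-1}\Bigl((t_{k+1}-t_k)F_{t_k}-\log\pi_{t_{k+1}}+\log\pi_{t_k}\Bigr).
\]
By \eqref{eq:step}, $\|E\|\le NC_0\delta^2=C_0\delta$. Now apply \eqref{eq:tv}, and use $W_1(P,Q)\le D\|P-Q\|_\TV$ on a space of diameter $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:field}]
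Fix $z$. The two fields at $z$ are the means of $V_s(z\mid\cdot)$ under $P\propto p(z\mid\cdot)\,\pi_t$ and $Q\propto p(z\mid\cdot)\,\tilde\pi_t$. We have $Q\propto e^EP$ with the same $E$ as above, so $\|P-Q\|_\TV\le2C_0\delta$. By \eqref{eq:V}, the range of $V_s(z\mid\cdot)$ has diameter at most $D/(2s(1-s))$. The means differ by at most the product of these two bounds.
\end{proof}

\section{Hypotheses on the Marginal Flows}\label{app:flows}

\subsection{Sufficient Conditions}

\begin{proof}[Proof of Proposition \ref{prop:scope} and Proposition \ref{prop:literal}(i)]
In case (c), take $\mu_0,\nu_0$ as reference measures. Assumption 2 of \cite{v2} is then Assumption \ref{ass}(ii). Assumption 1 of \cite{v2} says that the cross-ratios of $\pi'$ lie in $[e^{-\kappa},e^{\kappa}]$ for some finite $\kappa$. Integrating as in Proposition \ref{prop:step} gives $\|\log\pi'\|\le\kappa$.

Now assume (V). We treat $\mu_t$; the argument for $\nu_t$ is the same. Let $\Phi_t$ be the flow of $u_t$ and $J_t$ its Jacobian matrix, so that $\dot\Phi_t=u_t(\Phi_t)$ and $\dot J_t=\nabla u_t(\Phi_t)J_t$. By Gr\"onwall's inequality, $J_t$ and $J_t^{-1}$ are bounded and Lipschitz in $(t,x)$, and so is $\dot\Phi_t$. Thus $\Psi(t,x)=(t,\Phi_t(x))$ and its inverse have Lipschitz first derivatives on $[0,1]\times\X$. Liouville's formula reads $\log\mu=G\circ\Psi^{-1}$, where
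\[
G(t,x)=\log\mu_0(x)-\int_0^t(\dv u_\tau)(\Phi_\tau(x))\,d\tau .
\]
The derivative $\partial_tG$ is Lipschitz in $(t,x)$. The gradient
\[
\nabla G=\nabla\log\mu_0-\int_0^tJ_\tau^{\top}(\nabla\dv u_\tau)(\Phi_\tau)\,d\tau
=J_t^\top(\nabla\log\mu_t)(\Phi_t)
\]
is Lipschitz in $t$ uniformly in $x$, and continuous in $x$ by dominated convergence. So $\log\mu$ is $C^1$ in $(t,x)$.

In case (a) the second expression for $\nabla G$ is Lipschitz in $x$, and in case (b) the first one is. Then $\log\mu$ has Lipschitz first derivatives in $(t,x)$, which gives Assumption \ref{ass}(ii).

Under (V) alone, $\dot\mu$ and $\dot\nu$ are still bounded and uniformly continuous. So \eqref{eq:marg} holds with remainders $O(\omega_0(|r-t|))$, for some nondecreasing $\omega_0$ with $\tau\le\omega_0(\tau)\to0$ as $\tau\to0$. With this remainder, the proof of Proposition \ref{prop:step} gives $\|h_r-F_t\|=O(\omega_0(|r-t|))$. Appendix \ref{app:error} then gives errors $O(\omega_0(\delta))$.
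\end{proof}

\subsection{A Counterexample}

The example consists of ripples that grow while they rotate. For each of a sequence of step sizes, one ripple advances by exactly one wavelength per step, so its local errors do not cancel.

\begin{proof}[Proof of Proposition \ref{prop:literal}(ii)]
Let $\X$ be the closed unit disc, with polar coordinates $\rho$ and $\theta\in\mathbb R/\mathbb Z$. We also write $\partial_\theta$ for the rotation vector field, which is linear and divergence-free. Take $\pi'=1$ and $v_t=0$. Then $\pi_t(x,y)=\mu_t(x)$ and $F_t=\partial_t\log\mu_t$. Below, $\gamma$ denotes positive constants independent of $n$.

\smallskip
\noindent\textbf{The path.}
Choose integers $N_n\ge2^{9n}$ with $\omega(1/N_n)\le2^{-9n}$. Let $S$ be smooth, nonconstant and $1$-periodic, with $|S'|\le1$. Let $\chi$ be smooth with values in $[0,1]$, supported in $(\frac12,1)$, and equal to $1$ on some interval. For an integer $n_0\ge1$ fixed below, set
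\[
w_n=8^{-n}N_n^{-2}\,\chi(2^n\rho)\,S\bigl(N_n(\theta-t)\bigr),\qquad w=\sum_{n\ge n_0}w_n,
\]
\[
\mu_t=1+t\,\partial_\theta w,\qquad u_t=(1-w/\mu_t)\,\partial_\theta .
\]
The $w_n$ are supported on disjoint annuli. Hence $\mu_t$ is a probability density with $|\mu_t-1|\le8^{-n_0}$, and $w/\mu_t=\sum_nw_n/(1+t\partial_\theta w_n)$. On the $n$th annulus, each derivative in $(t,x)$ costs a factor $O(2^nN_n)$. So $w_n$ and $w_n/(1+t\partial_\theta w_n)$ have $C^2$ norm $O(2^{-n})$. It follows that $u$ is $C^2$ and $\mu$ is $C^1$, jointly in $(t,x)$. Since $\partial_tw=-\partial_\theta w$,
\[
\partial_t\mu_t=\partial_\theta w-t\,\partial_\theta^2w=-\partial_\theta(\mu_t-w)=-\dv(\mu_tu_t).
\]
Also $\mu_0=1$, and $u_t$ is tangent to the circles $\rho=\text{const}$. Thus (V) holds.

\smallskip
\noindent\textbf{A test function.}
Take $s=\frac12$ and $z=(\frac12,0)$, so that $V_s=y-x$. Let $m$ be the first coordinate of $\beta_{1/2}[\pi_1](z)$, and put
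\[
g(x)=\int(y_1-x_1-m)\,p(z\mid x,y)\,dy .
\]
Then $g$ is smooth and $\int g\mu_1\,dx=0$. As $n_0\to\infty$ we have $\mu_1\to1$ uniformly, so $m\to0$ by the symmetry of $p$ in $x$ and $y$. Moreover $\int y_1\,p(z\mid0,y)\,dy>0$, because $p(z\mid0,y)$ is $e^{y_1/\sigma^2}$ times a positive radial function. We can therefore fix $n_0$ so that $g\ge\gamma$ on the disc $\{\rho\le2^{-n_0}\}$.

\smallskip
\noindent\textbf{The error.}
Take $\delta=1/N_n$ with $n$ large. Then $\tilde\pi_1\propto e^E\pi_1$ with
\[
E=\delta\sum_{k<N_n}F_{k\delta}-\int_0^1F_t\,dt .
\]
This function is bounded uniformly in $n$ and vanishes outside $\{\rho\le2^{-n_0}\}$. Hence
\begin{equation}\label{eq:convex}
g\,e^E\ge g+gE+\gamma E^2\quad\text{on }\X .
\end{equation}

For the linear term, the continuity equation and an integration by parts give
\[
\int gF_t\,\mu_1\,dx=\int\bigl(\log\mu_t\,\dv(g\mu_1u_t)-g\mu_1\dv u_t\bigr)\,dx .
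\]
This is Lipschitz in $t$. The error of its Riemann sum is therefore $\int gE\mu_1\,dx=O(\delta)=O(2^{-9n})$.

For the quadratic term, consider the set where $\chi(2^n\rho)=1$, which has measure at least $\gamma4^{-n}$. On it, $\int_0^1F_t\,dt=\log\mu_1=O(\delta)$, and the periodicity of $S$ gives
\[
F_{k\delta}=-k\delta\,8^{-n}S''(N_n\theta)+O(\delta),\qquad\text{so}\qquad
E=-\tfrac12\,8^{-n}S''(N_n\theta)+O(\delta).
\]
Since $S''\not\equiv0$, we get $\int E^2\mu_1\,dx\ge\gamma\,2^{-8n}$ for large $n$.

Integrating \eqref{eq:convex} against $\mu_1$ and normalizing now gives
\[
\int g\,d\tilde\pi_1\ge\gamma\,2^{-8n}\ge\gamma\,2^n\omega(\delta),\qquad\text{whereas}\qquad\int g\,d\pi_1=0 .
\]
As $g$ is bounded and Lipschitz, this proves the claim for total variation and for $W_1$. Finally, the first coordinate of $\beta_{1/2}[\tilde\pi_1](z)-\beta_{1/2}[\pi_1](z)$ equals $\int g\,d\tilde\pi_1\big/\int p(z\mid\cdot)\,d\tilde\pi_1$. Since $p$ is bounded and both fields are continuous in $z$, the claim holds for the fields too.
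\end{proof}

\end{document}
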